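\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cN}{\mathcal N}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minibatch Noise Counts as Privacy Noise:\\ Optimal Private Gradient Estimation with Fixed-Size Minibatches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A step of differentially private stochastic gradient descent (DP-SGD) contains two kinds of noise: the fluctuation of the minibatch, with covariance $\Sigma$, and added Gaussian noise, with covariance $\sigma^2I$. Standard accountants count only the second, so the optimizer pays $\Sigma+\sigma^2I$ for the privacy of $\sigma^2I$. We show that the first can be counted in full, under worst-case R\'enyi differential privacy (RDP), in every dimension and with no assumption on the data. We give an unbiased fixed-size estimator that adds only the noise its minibatch lacks. With $n$ records, sampling rate $o(1/\log n)$ and $\sigma^2\gg\log n$, it has the RDP of DP-SGD and covariance $\max(\Sigma,\sigma^2I)$, both up to a factor $1+o(1)$. When the minibatch is noisy enough in every direction, the added variance falls from $\sigma^2$ to $O(\log n)$. We prove a matching lower bound for all unbiased estimators that read the same number of gradients. We also determine the RDP of ordinary DP-SGD on each pair of adjacent datasets, for fixed-size and Poisson subsampling. The main tool is a dimension-free bound on the Fisher information of a lightly smoothed sum of independent vectors, which holds even when the sum is far from Gaussian.
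\end{abstract}

\section{Introduction}

DP-SGD \citep{abadi} is the standard method for training models on private data, and R\'enyi differential privacy \citep{mironov} is a standard way to track its privacy loss. At each step the algorithm draws a minibatch, sums the clipped gradients and adds Gaussian noise. If a record is sampled with probability $q$ and the noise multiplier is $\sigma$, then one step has RDP close to $2\alpha q^2/\sigma^2$ at order $\alpha$ under replace-one adjacency. \citet{birrell} established this leading term for minibatches of fixed size, which are attractive because their memory use is constant.

Birrell et al.\ compare samplers on two separate criteria, privacy and gradient variance. The separation reflects how the accountants work. They use the randomness of whether the target record was sampled, and they condition on the rest of the minibatch. The fluctuation of the other gradients therefore harms optimization and earns no privacy, even though its variance can be as large as the batch size.

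It is natural to ask whether this fluctuation can replace the added noise. There are three obstacles. Its covariance $\Sigma$ depends on the private data and may vanish. Any estimate of $\Sigma$ used to set the noise level can itself leak. Finally, a minibatch sum is discrete, and when the dimension is large it is not close to any Gaussian, so the central limit theorem does not justify treating it as one.

We overcome all three. (1) We show that the one-step RDP of ordinary DP-SGD on a given pair of datasets is governed by the total covariance $\Sigma+\sigma^2I$, once $\sigma^2$ exceeds a constant times $\log n$ (Theorem \ref{thm:instance}). (2) We construct a fixed-size estimator that adds noise of covariance roughly $(\sigma^2I-\Sigma)_+$ and keeps the \emph{worst-case} guarantee $(1+o(1))\,2\alpha q^2/\sigma^2$ (Theorems \ref{thm:onestep} and \ref{thm:Tstep}). This is ordinary RDP, with no failure event. (3) Its total covariance is at most $(1+o(1))\max(\Sigma,\sigma^2I)$ (Theorem \ref{thm:var}). (4) No unbiased estimator with the same number of reads and the same privacy does better (Theorem \ref{thm:lower}). Thus, in this regime, the cost of sampling and the cost of privacy combine by a maximum, and the subsampled Gaussian mechanism, which pays their sum, is not optimal.

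\section{Background and Related Work}

RDP bounds for DP-SGD were given by \citet{abadi} and \citet{mtz} for Poisson subsampling. For fixed-size subsampling without replacement (FSwoR), the bounds of \citet{wang} were improved by \citet{birrell} and again by \citet{bok}. All of these concern a constant noise level. For that mechanism minibatch noise cannot help in the worst case, because the other gradients may all be equal. \citet{raisa} study how the sum of the two variances depends on the batch size.

The idea that randomness already present in a computation provides privacy is old. \citet{bhaskar} prove such guarantees under distributional assumptions on the data, and \citet{hyland} study the question empirically for SGD. \citet{leemann} and \citet{azize} find, through Gaussian limits, that a Mahalanobis distance governs membership inference against a mean of random data. The same distance appears in Theorem \ref{thm:instance}, there for arbitrary datasets and without a limit theorem. \citet{thudi} prove dataset-dependent RDP bounds for DP-SGD from the similarity of gradients. To our knowledge, no earlier method uses minibatch noise to lower the added noise while keeping a worst-case guarantee in arbitrary dimension.

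Adding only the missing covariance is a known device in stochastic gradient MCMC \citep{chen} and in lattice Gaussian sampling \citep{peikert}, and we borrow it from there. Our logarithmic noise floor plays the role of the smoothing parameter of \citet{mr}. Lemma \ref{lem:fisher} is related to central limit theorems for Fisher information \citep{jb}, but it allows discrete summands and does not depend on the dimension. The lower bound combines the completeness argument of \citet{halmos} with the inequality of \citet{cr}, which \citet{nt} used for unbiased private mean estimation.

\begin{definition}[RDP, \citealp{mironov}]
For $\alpha>1$ let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log E_Q[(dP/dQ)^\alpha]$. A mechanism with output law $P_D$ on dataset $D$ has $(\alpha,\epsilon)$-RDP if $D_\alpha(P_D\|P_{D'})\le\epsilon$ for all adjacent $D,D'$.
\end{definition}

We use two symmetric adjacency relations on datasets of a fixed size. Under \emph{replace-one} adjacency, one record is changed arbitrarily. Under \emph{zero-out} adjacency, one record is exchanged with a null record whose gradient is zero.

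\section{R\'enyi-DP Bounds that Count Minibatch Noise}

This section defines the estimator and states the privacy bounds and the lower bound. Proofs are in the appendices. Throughout, $K$ is a sufficiently large absolute constant, $c$ denotes small positive absolute constants, and $O(\cdot)$ hides only absolute constants. In particular, nothing depends on the dimension $d$. Scalar functions act on symmetric matrices through their eigenvalues, so that $\max(\Sigma,\sigma^2I)=\Sigma+(\sigma^2I-\Sigma)_+$.

\subsection{Definition and Initial Bounds}

Let the dataset have $n$ records and let the batch size $B<n$ divide $n$; otherwise pad with null records. Put $q=B/n$. At the current parameter, let $x_i\in\mathbb R^d$ be the clipped gradient of record $i$ divided by the clipping threshold $C$, so that $\|x_i\|\le1$. The update is
\[
\Theta_{t+1}=\Theta_t-\gamma_t\,\frac CB\,Y_t,
\]
where $Y_t$ is an unbiased estimate of $B\bar x$ and $\bar x=\frac1n\sum_ix_i$. We study one step and drop the index $t$. We write $P_D$ for the law of $Y$ and define
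\[
\Sigma=\Sigma(D)=q\sum_{i=1}^n(x_i-\bar x)(x_i-\bar x)^\top .
\]
If $S$ is a uniform subset of size $B$, then $\sum_{i\in S}x_i$ has covariance $\frac{n-B}{n-1}\Sigma$. Ordinary DP-SGD, which we call \emph{constant-noise} DP-SGD, adds $\cN(0,\sigma^2I)$ to this sum. Our estimator uses the same kind of minibatch and chooses its noise from a small pilot sample.

\begin{definition}[Top-up estimator]\label{def:topup}
The parameters are a target noise level $\sigma\ge1$, a floor $\lambda>0$ and an integer $r\ge1$. Split $\{1,\dots,B\}$ into $k=\lceil B/r\rceil$ fixed groups of sizes $1\le r_j\le r$.
\begin{enumerate}
\item Partition the records uniformly at random into blocks $1,\dots,B$ of size $1/q$. Form $S$ by choosing one record uniformly from each block. Then $S$ is a uniform subset of size $B$.
\item Independently for each group $j$, choose one of its blocks uniformly, and choose records $i,i'$ independently and uniformly from that block. Set $u_j=\sqrt{r_j/2}\,(x_i-x_{i'})$ and $\hS=\sum_{j=1}^ku_ju_j^\top$.
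\item Release $Y=\sum_{i\in S}x_i+N$, where $N\sim\cN(0,f(\hS))$ and
\[
f(s)=\lambda+\tfrac12\Big(\sigma^2-s+\sqrt{(\sigma^2-s)^2+4\lambda\sigma^2}\Big).
\]
\end{enumerate}
Given the partition, the choices in steps 1 and 2 are independent. Only $Y$ is released.
\end{definition}

The function $f$ is a smoothed version of $\lambda+(\sigma^2-s)_+$. Indeed, $f_0=f-\lambda$ is the positive root of $f_0(f_0+s-\sigma^2)=\lambda\sigma^2$, and so
\begin{equation}\label{eq:f}
(\sigma^2-s)_+\le f(s)-\lambda\le(\sigma^2-s)_++\sigma\sqrt\lambda,
\qquad f(s)\le2\lambda\quad\text{for }s\ge2\sigma^2 .
\end{equation}
We analyze the estimator under the conditions
\begin{equation}\label{eq:cond}
\lambda\ge K\log(n\sigma),\qquad \sigma\ge Kr\sqrt\lambda,\qquad q\lambda\le1/K,
\end{equation}
and we write $\eta=\sqrt{r\lambda}/\sigma+q\lambda$.

\subsection{RDP Upper Bounds}

For adjacent $D,D'$, let $x$ and $x'$ be the vectors of the differing record, and let $\Delta=x-x'$.

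\subsubsection{Constant Noise}

We first show how much privacy the minibatch already provides on a given pair of datasets. The proof contains most of the ideas needed for the top-up estimator.

\begin{theorem}[RDP of a Given Pair of Datasets]\label{thm:instance}
Suppose that $\sigma^2\ge K\log n$, $2\le\alpha\le\sigma^2/K$ and $q(\alpha+\log n)\le1/K$. For adjacent $D,D'$ let
\[
\kappa=q^2\,\Delta^\top\big(\Sigma(D')+\sigma^2I\big)^{-1}\Delta .
\]
Then one step of constant-noise DP-SGD with FSwoR satisfies
\[
D_\alpha(P_D\|P_{D'})\le\Big(1+O\big(\sigma^{-1}+q\alpha+q\log n\big)\Big)\frac{\alpha\kappa}2,
\qquad D_2(P_D\|P_{D'})\ge\log(1+\kappa).
\]
The same holds for Poisson subsampling at rate $q$, with $\Sigma$ replaced by $\Sigma_{\rm P}=q\sum_ix_ix_i^\top$.
\end{theorem}

The proof is in Appendix \ref{app:instance}. Its key step is Lemma \ref{lem:fisher}: after adding Gaussian noise of logarithmic variance, a sum of independent bounded vectors has nearly the Fisher information of a Gaussian with the same covariance. The sum itself need not be nearly Gaussian. For example, $B$ orthonormal vectors with random signs, smoothed at variance $\log B$, are at total variation distance $1-o(1)$ from that Gaussian.

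\begin{remark}
The logarithm cannot be removed. Take $d=1$, let $D'$ have equally many gradients $+1$ and $-1$, and obtain $D$ by setting one gradient to $0$. The mean of $(-1)^B\cos(\pi Y)$ is $e^{-\pi^2\sigma^2/2}$ under $D'$ and $1-2q$ times this under $D$. Hence $e^{D_2}-1\ge4q^2e^{-\pi^2\sigma^2}$, which exceeds $4\kappa$ when $\sigma^2\le\pi^{-2}\log B$.
\end{remark}

\subsubsection{Top-up Noise}

The bound of Theorem \ref{thm:instance} depends on the private data through $\Sigma$. Our main result, proved in Appendix \ref{app:topup}, shows that the top-up estimator turns it into a uniform guarantee.

\begin{theorem}[One-step RDP Upper Bound]\label{thm:onestep}
Assume \eqref{eq:cond} and let $2\le\alpha\le\lambda/K$. For all adjacent $D,D'$, the top-up estimator satisfies
\[
D_\alpha(P_D\|P_{D'})\le\frac{\alpha q^2}{2\sigma^2}\Big(\|\Delta\|^2+O\big(\eta+\lambda^{-1/2}\big)\Big).
\]
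\end{theorem}

The bound includes the leakage through $\hS$, and it includes the outcomes in which the pilot is inaccurate. It holds for all vectors $x_i$ in the unit ball, and so at every value of the model parameter. Adaptive composition \citep[Proposition 1]{mironov} therefore gives a guarantee for the whole run.

\begin{theorem}[$T$-step RDP Upper Bound]\label{thm:Tstep}
Under the assumptions of Theorem \ref{thm:onestep}, run $T$ steps of SGD with the top-up estimator, using fresh randomness at each step and a data-independent start. For any loss function, the sequence of iterates has $(\alpha,\epsilon(\alpha))$-RDP under replace-one adjacency, with
\[
\epsilon(\alpha)\le\Big(1+O\big(\eta+\lambda^{-1/2}\big)\Big)\frac{2T\alpha q^2}{\sigma^2}.
\]
Under zero-out adjacency the same holds with the factor $2$ replaced by $1/2$.
\end{theorem}

\subsection{Lower Bounds for Arbitrary Estimators}

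An \emph{unbiased $M$-read estimator} is a randomized algorithm that is given the vectors $x_i$ in uniformly random order, reads at most $M\le n$ of them, and outputs $Y$ with $E[Y]=B\bar x$ for every choice of $x_1,\dots,x_n$ in the unit ball. It may read adaptively, with or without replacement, and it may combine what it reads in any way.

\begin{theorem}[Variance Lower Bound]\label{thm:lower}
Every unbiased $M$-read estimator satisfies the following, for every dataset $D$ and unit vector $u$.
\begin{enumerate}
\item[(a)] $\Var\ip uY\ge(B/M-q)\,u^\top\Sigma(D)u$.
\item[(b)] If it has $(2,q^2/\sigma^2)$-RDP under zero-out adjacency and $D$ contains a null record, then $\Var\ip uY\ge\sigma^2-q^2$.
\item[(c)] If it has $(2,4q^2/\sigma^2)$-RDP under replace-one adjacency and some $x_i$ equals $-u$, then $\Var\ip uY\ge\sigma^2-4q^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. The condition on $D$ in (b) or (c) can be met by changing one record, which changes $\Sigma$ by $O(q)$ in operator norm.

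\subsection{Comparison with \citet{birrell}}

For one step of constant-noise DP-SGD under replace-one adjacency, the bounds of \citet{birrell} and \citet{bok} both have the form
\[
\alpha q^2\big(e^{4/\sigma^2}-e^{2/\sigma^2}\big)+O_{\alpha,\sigma}(q^3),
\]
with leading term $2\alpha q^2/\sigma^2$. No accountant can improve this term for that mechanism at order $2$, as Theorem \ref{thm:instance} shows with $\Sigma(D')=0$. Theorem \ref{thm:onestep} gives the same leading term for a mechanism that adds less noise. Theorem \ref{thm:instance} also shows that, on a particular dataset, the true loss of the constant-noise mechanism can be smaller than this term by a factor of order $B/\sigma^2$.

Their bounds have an advantage that ours lack. They apply at every noise level and can be evaluated numerically. Ours require $\sigma^2$ to be at least logarithmic in $n$, and we have not tracked the absolute constants.

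\section{Comparison Between Top-up and Constant Noise}

\subsection{Gradient Variance Comparison}

Constant-noise DP-SGD has covariance $\frac{n-B}{n-1}\Sigma+\sigma^2I$. In Appendix \ref{app:var} we prove the following.

\begin{theorem}[Variance of the Top-up Estimator]\label{thm:var}
Assume \eqref{eq:cond}. On every dataset the top-up estimator is unbiased, and
\[
\Cov(Y)\preceq\max(\Sigma,\sigma^2I)+O(\sqrt\eta)\,\sigma^2I .
\]
If $\Sigma\succeq3\sigma^2I$, then $f(\hS)\preceq2\lambda I$ with probability at least $1-4ne^{-\lambda/6}$.
\end{theorem}

\begin{corollary}[Optimality]\label{cor:opt}
Suppose that $B\to\infty$, $q\log n\to0$, $\sigma^2/\log n\to\infty$ and $\sigma\le n$. Take $\lambda=2K\log n$ and $r=\lceil(\sigma^2/\lambda)^{1/4}\rceil$. Uniformly in the dimension and the dataset, the top-up estimator reads $(1+o(1))B$ gradients and satisfies
\[
\Cov(Y)\preceq(1+o(1))\max(\Sigma,\sigma^2I).
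\]
At all orders $2\le\alpha\le2\log n$, its RDP is at most $(1+o(1))\,2\alpha q^2/\sigma^2$ under replace-one adjacency, and a quarter of this under zero-out adjacency.

Conversely, any unbiased estimator with this number of reads and this zero-out guarantee satisfies
\[
E\|Y-B\bar x\|^2\ge(1-o(1))\,\tr\max(\Sigma,\sigma^2I)
\]
on every dataset that contains a null record.
\end{corollary}

\begin{proof}
These choices eventually satisfy \eqref{eq:cond}, and $\eta$, $1/\lambda$ and $1/r$ tend to zero. Apply Theorems \ref{thm:onestep} and \ref{thm:var}. For the converse, apply parts (a) and (b) of Theorem \ref{thm:lower} to each eigenvector of $\Sigma$ and sum.
\end{proof}

Part (c) of Theorem \ref{thm:lower} gives the corresponding statement under replace-one adjacency, one eigenvector at a time and after changing one record. The main quantities are summarized below, up to factors $1+o(1)$.

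\begin{center}
\begin{tabular}{lcc}
\toprule
 & Constant noise & Top-up noise\\
\midrule
Gradients read & $B$ & $B$\\
Worst-case RDP (replace-one) & $2\alpha q^2/\sigma^2$ & $2\alpha q^2/\sigma^2$\\
Total covariance & $\Sigma+\sigma^2I$ & $\max(\Sigma,\sigma^2I)$\\
Added variance when $\Sigma\succeq3\sigma^2I$ & $\sigma^2$ & $O(\log n)$\\
\bottomrule
\end{tabular}
\end{center}

The total variance improves by at most a factor of $2$, and this factor is attained when $\Sigma=\sigma^2I$. In directions where the gradients do not vary there is no gain, and Theorem \ref{thm:lower} shows that none is possible.

\subsection{Privacy Comparison}

The formula $\max(\Sigma,\sigma^2I)$ has two sharp thresholds, which we describe in the regime of Corollary \ref{cor:opt}. If $\Sigma\succeq\sigma^2I$, privacy is free: the private estimator has the covariance of non-private SGD. To stay within a factor $1+\zeta$ of that covariance when $\Sigma=\sigma^2I$, constant-noise DP-SGD must accept an RDP guarantee about $1/\zeta$ times worse.

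If $\Sigma\preceq\sigma^2I$, subsampling is free: the estimator has the covariance and the RDP of the full-batch mechanism $B\bar x+\cN(0,\sigma^2I)$. At a fixed privacy level, $\sigma$ and $\Sigma$ are both proportional to $B$. Constant-noise DP-SGD therefore needs a batch about $1/\zeta$ times larger than this threshold to come within a factor $1+\zeta$ of the full-batch covariance.

Theorem \ref{thm:instance} also connects the two comparisons in \citet{birrell}. They found that fixed-size subsampling has lower variance than Poisson subsampling and the same worst-case privacy to leading order. Since $\Sigma_{\rm P}=\Sigma+B\bar x\bar x^\top$, the extra variance of Poisson subsampling acts, on each dataset, as extra privacy noise in the direction of the mean gradient.

\subsection{Memory Usage Comparison}

Every step evaluates $B+2k$ gradients, so memory use is constant across steps, as it is for FSwoR. The estimator also stores the $k$ vectors $u_j$. No $d\times d$ matrix is needed, because $f(\hS)$ equals $f(0)I$ on the orthogonal complement of these vectors. The noise can be sampled in time $O(k^2d+k^3)$ from the eigendecomposition of their Gram matrix.

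\section{Conclusion}

The noise of a minibatch can be counted toward a worst-case privacy guarantee, in any dimension. For noise multipliers well above $\sqrt{\log n}$ and small sampling rates, this determines the optimal error of an unbiased private gradient estimator, including the leading constant: it is the larger of the sampling variance and the privacy variance in each eigendirection. Our results are theoretical. Two questions remain open: a numerical accountant for the top-up estimator, and the optimal estimator when $\sigma$ is of order one.

\begin{thebibliography}{99}\small
\bibitem[Abadi et al.(2016)]{abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, L.~Zhang. Deep learning with differential privacy. \emph{CCS}, 2016.
\bibitem[Azize and Basu(2025)]{azize} A.~Azize, D.~Basu. Some targets are harder to identify than others: quantifying the target-dependent membership leakage. \emph{AISTATS}, 2025.
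\bibitem[Bhaskar et al.(2011)]{bhaskar} R.~Bhaskar, A.~Bhowmick, V.~Goyal, S.~Laxman, A.~Thakurta. Noiseless database privacy. \emph{ASIACRYPT}, 2011.
\bibitem[Birrell et al.(2024)]{birrell} J.~Birrell, R.~Ebrahimi, R.~Behnia, J.~Pacheco. Differentially private stochastic gradient descent with fixed-size minibatches: tighter RDP guarantees with or without replacement. arXiv:2408.10456, 2024.
\bibitem[Bok(2026)]{bok} J.~Bok. Can R\'enyi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120, 2026.
\bibitem[Chapman and Robbins(1951)]{cr} D.~Chapman, H.~Robbins. Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem[Chen et al.(2014)]{chen} T.~Chen, E.~Fox, C.~Guestrin. Stochastic gradient Hamiltonian Monte Carlo. \emph{ICML}, 2014.
\bibitem[Halmos(1946)]{halmos} P.~Halmos. The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 1946.
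\bibitem[Hyland and Tople(2019)]{hyland} S.~Hyland, S.~Tople. An empirical study on the intrinsic privacy of SGD. arXiv:1912.02919, 2019.
\bibitem[Janson(1997)]{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Johnson and Barron(2004)]{jb} O.~Johnson, A.~Barron. Fisher information inequalities and the central limit theorem. \emph{Probab. Theory Related Fields} 129, 2004.
\bibitem[Leemann et al.(2023)]{leemann} T.~Leemann, M.~Pawelczyk, G.~Kasneci. Gaussian membership inference privacy. \emph{NeurIPS}, 2023.
\bibitem[Mackey et al.(2014)]{mackey} L.~Mackey, M.~Jordan, R.~Chen, B.~Farrell, J.~Tropp. Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.} 42, 2014.
\bibitem[Micciancio and Regev(2007)]{mr} D.~Micciancio, O.~Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.} 37, 2007.
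\bibitem[Mironov(2017)]{mironov} I.~Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem[Mironov et al.(2019)]{mtz} I.~Mironov, K.~Talwar, L.~Zhang. R\'enyi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.
\bibitem[Nikolov and Tang(2024)]{nt} A.~Nikolov, H.~Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. \emph{ITCS}, 2024.
\bibitem[Peikert(2010)]{peikert} C.~Peikert. An efficient and parallel Gaussian sampler for lattices. \emph{CRYPTO}, 2010.
\bibitem[R\"ais\"a et al.(2024)]{raisa} O.~R\"ais\"a, J.~J\"alk\"o, A.~Honkela. Subsampling is not magic: why large batch sizes work for differentially private stochastic optimisation. arXiv:2402.03990, 2024.
\bibitem[Thudi et al.(2024)]{thudi} A.~Thudi, H.~Jia, C.~Meehan, I.~Shumailov, N.~Papernot. Gradients look alike: sensitivity is often overestimated in DP-SGD. \emph{USENIX Security}, 2024.
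\bibitem[Tropp(2012)]{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[Wang et al.(2019)]{wang} Y.-X. Wang, B.~Balle, S.~Kasiviswanathan. Subsampled R\'enyi differential privacy and analytical moments accountant. \emph{AISTATS}, 2019.
\end{thebibliography}

\appendix

\section{A Dimension-Free Fisher Information Bound}\label{app:fisher}

We write $\|v\|_A=(v^\top Av)^{1/2}$. Test functions $\phi$ are bounded and measurable.

We will use one elementary fact twice. Let $\xi$ be centered with $\|\xi\|\le2$, and let $p_F$ be the density of $\cN(0,F)$, where $F\succeq aI$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
E\,p_F(v-\xi)=p_F(v)\,E\exp\big(\xi^\top F^{-1}v-\tfrac12\xi^\top F^{-1}\xi\big)\ge e^{-2/a}\,p_F(v).
\end{equation}
So in the presence of this Gaussian noise, deleting one independent centered summand increases the mean of a nonnegative function by a factor of at most $e^{2/a}$.

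\begin{lemma}\label{lem:fisher}
Let $\xi_1,\xi_2,\dots$ be finitely many independent centered vectors with $\|\xi_b\|\le2$. Put $V=\sum_b\Cov(\xi_b)$ and suppose that $\tr V\le B$. Let $Y_F=\sum_b\xi_b+N_F$, with $N_F\sim\cN(0,F)$ independent of the $\xi_b$. If $F\succeq\lambda I$ and $\lambda\ge600\lceil\log_2B\rceil+16$, then for every $\phi$ the function $\psi(w)=E\phi(Y_F+w)$ satisfies
\[
\|\nabla\psi(w)\|_{V+F}\le\big(1+O(\lambda^{-1/2})\big)\big(E\phi(Y_F)^2\big)^{1/2}\qquad\text{for }\|w\|\le2 .
\]
\end{lemma}

At $w=0$ this says that the Fisher information matrix of $Y_F$ is at most $(1+O(\lambda^{-1/2}))(V+F)^{-1}$. By the Cram\'er--Rao inequality it is at least $(V+F)^{-1}$.

\begin{proof}
The proof is a recursion in which each round uses up a constant amount of the Gaussian noise and halves the error. We let $F$ vary, keeping the $\xi_b$ fixed. Put
\[
\psi_b(w)=E\phi(Y_F-\xi_b+w),\qquad g_b=\nabla\psi_b(0),\qquad g=\nabla\psi(0)=E\nabla\psi_b(\xi_b).
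\]
The functions $\psi$ and $\psi_b$ are smooth with bounded derivatives, because of the Gaussian noise. Let $A(F)$ be the least constant such that, for all $\phi$,
\[
\sum_bE\ip{g_b}{\xi_b}^2\le A(F)^2\,E\phi(Y_F)^2 .
\]
By homogeneity we may assume that $E\phi(Y_F)^2=1$.

\medskip\noindent\textbf{A crude bound.} Suppose that $F\succeq4I$. We have $g_b=E[\phi(Y_F-\xi_b)F^{-1}N_F]$. Cauchy--Schwarz in each direction and \eqref{eq:jensen} give $\|g_b\|\le\frac12e^{1/4}\le1$. Hence
\begin{equation}\label{eq:crude}
A(F)\le\sqrt{\tr V}\le\sqrt B .
\end{equation}

\noindent\textbf{Splitting the noise.} Let $h>0$ be such that $F'=F-hI\succeq4I$. Write $Y_F=Y_{F'}+\sqrt h\,Z$ with $Z$ standard normal. Put $\phi_z(v)=\phi(v+\sqrt h\,z)$, and let $g_b(z)$ be the vector $g_b$ defined from $\phi_z$ and $F'$. A shift of $Z$ can be replaced by its likelihood ratio, so
\begin{equation}\label{eq:split}
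\nabla\psi_b(w)=E[g_b(Z)L_w(Z)],\qquad L_w(z)=\exp\Big(\frac{\ip wz}{\sqrt h}-\frac{\|w\|^2}{2h}\Big).
\end{equation}
Define $\varepsilon=(e^{4/h}-1)^{1/2}$ and $s_b(y)=(E\ip{g_b(Z)}y^2)^{1/2}$. For $\|w\|\le2$ we have $E(L_w(Z)-1)^2\le\varepsilon^2$. Cauchy--Schwarz in \eqref{eq:split} then gives $|\ip{\nabla\psi_b(w)-g_b}y|\le\varepsilon s_b(y)$ for every $y$. Averaging over $w=\xi_b$ yields the first inequality below, and the triangle inequality yields the second:
\begin{equation}\label{eq:osc}
|\ip{g-g_b}y|\le\varepsilon s_b(y),\qquad|\ip{\nabla\psi_b(w)-g}y|\le2\varepsilon s_b(y).
\end{equation}
Applying the definition of $A(F')$ to each $\phi_z$ and averaging over $z$ gives
\begin{equation}\label{eq:sb}
\sum_bE\,s_b(\xi_b)^2\le A(F')^2 .
\end{equation}

\noindent\textbf{Integration by parts.} For the Gaussian part, $E[\phi(Y_F)\ip g{N_F}]=\|g\|_F^2$. Since $\xi_b$ is centered,
\[
E[\phi(Y_F)\ip g{\xi_b}]=E\big[\ip g{\xi_b}\big(\psi_b(\xi_b)-\psi_b(0)\big)\big].
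\]
Integrating \eqref{eq:osc} along the segment from $0$ to $\xi_b$ shows that $\psi_b(\xi_b)-\psi_b(0)$ differs from $\ip g{\xi_b}$ by at most $2\varepsilon s_b(\xi_b)$. We sum over $b$ and use Cauchy--Schwarz and \eqref{eq:sb} to obtain
\[
E[\phi(Y_F)\ip g{Y_F}]\ge\|g\|_{V+F}^2-2\varepsilon A(F')\|g\|_V .
\]
The left side is at most $\|g\|_{V+F}$, because $Y_F$ is centered with covariance $V+F$. Therefore
\begin{equation}\label{eq:g}
\|g\|_{V+F}\le1+2\varepsilon A(F').
\end{equation}
By \eqref{eq:osc} and \eqref{eq:sb}, we also have $(\sum_bE\ip{g_b}{\xi_b}^2)^{1/2}\le\|g\|_V+\varepsilon A(F')$. Together these give
\[
A(F)\le1+3\varepsilon A(F-hI).
\]

\noindent\textbf{Iteration.} For $h=150$ we have $3\varepsilon\le\frac12$. Iterating $\lceil\log_2B\rceil$ times and ending with \eqref{eq:crude} shows that $A(F)\le3$ whenever $F\succeq\frac\lambda4I$. Now \eqref{eq:g} with $h=\lambda/4$ gives
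\begin{equation}\label{eq:g0}
\|g\|_{V+F}\le1+O(\lambda^{-1/2})\qquad\text{whenever }F\succeq\tfrac\lambda2I .
\end{equation}

\noindent\textbf{Nonzero shifts.} Let $F\succeq\lambda I$ and split the noise with $h=\sqrt\lambda\le\lambda/2$. As in \eqref{eq:split}, $\nabla\psi(w)=E[g(Z)L_w(Z)]$, where $g(z)$ is the vector $g$ defined from $\phi_z$ and $F'$. We apply \eqref{eq:g0} to each $\phi_z$ and use Cauchy--Schwarz:
\[
\|\nabla\psi(w)\|_{V+F'}\le e^{2/h}\big(1+O(\lambda^{-1/2})\big).
\]
The lemma follows, since $V+F'\succeq(1-\lambda^{-1/2})(V+F)$.
\end{proof}

\section{Proof of Theorem \ref{thm:instance}: RDP Bound with Constant Noise}\label{app:instance}

For a signed measure $\mu$ and a probability measure $Q$, let $\|\mu\|_{p,Q}=\|d\mu/dQ\|_{L^p(Q)}$. For a difference of two distributions, this is the ternary divergence used by \citet{wang}, raised to the power $1/p$. The function $(a,b)\mapsto|a|^pb^{1-p}$ is convex. Hence, if $\omega$ is random, then
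\begin{equation}\label{eq:convex}
\|E\mu_\omega\|_{p,\,EQ_\omega}^p\le E\|\mu_\omega\|_{p,Q_\omega}^p .
\end{equation}
Our plan is to bound $\|P-Q\|_{2,Q}$ sharply, to bound the higher norms up to constants, and to combine the two by a Taylor expansion.

\subsection{Higher Moments and the Taylor Expansion}

For positive definite $F,F'$ let $\varrho(F,F')=\|F^{-1/2}(F-F')F'^{-1/2}\|_{\rm HS}$, where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:gauss}
For $i=0,1,2$ let $G_i=\cN(m_i,F_i)$. Suppose that $F_i\succeq\lambda I$, $\|m_i-m_j\|\le2$ and $\varrho(F_i,F_j)\le1/\lambda$ for all $i,j$. Then for $2\le p\le c\lambda$,
\[
\|G_1-G_2\|_{p,G_0}=O\Big(\sqrt{p/\lambda}\,\|m_1-m_2\|+p\,\varrho(F_1,F_2)\Big).
\]
\end{lemma}

\begin{proof}
Consider two of the Gaussians, and put $\ell=dG_i/dG_j$, $\varrho=\varrho(F_i,F_j)$ and $m=\|m_i-m_j\|/\sqrt\lambda$. After an affine change of variables, $G_j$ is standard, and $G_i$ has mean $a$ with $\|a\|\le m$ and diagonal precision matrix with entries $1+\beta_l$. Then $\varrho^2=\sum_l\beta_l^2/(1+\beta_l)$. Since $\varrho$ is small, $\sum_l\beta_l^2\le2\varrho^2$. We have
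\[
\log\ell(z)=-\tfrac12\sum_l\beta_l(z_l^2-1)+\sum_l(1+\beta_l)a_lz_l-c_0,\qquad0\le c_0=O(\varrho^2+m^2).
\]
Gaussian hypercontractivity \citep[Theorem 5.10]{janson} bounds the $L^s$ norm of a polynomial of degree $j$ by $(s-1)^{j/2}$ times its $L^2$ norm. Applied to each of the two sums, it gives $\|\log\ell\|_{4p}=O(p\varrho+\sqrt p\,m)$, with norms taken under $G_j$.

Since $p\varrho\le c$, Cauchy--Schwarz and the moment generating functions of $z_l$ and $z_l^2$ give $E\ell^{4p}\le\exp(O(p^2\varrho^2+p^2m^2))$. As $pm^2\le4c$, it follows that $\|\ell\|_{4p}=O(1)$. The inequality $|\ell-1|\le(1+\ell)|\log\ell|$ now yields $\|\ell-1\|_{2p}=O(p\varrho+\sqrt p\,m)$.

Finally, by Cauchy--Schwarz,
\[
\|G_1-G_2\|_{p,G_0}^p=E_{G_2}\Big[\Big|\frac{dG_1}{dG_2}-1\Big|^p\Big(\frac{dG_2}{dG_0}\Big)^{p-1}\Big]
\le\|G_1-G_2\|_{2p,G_2}^p\,\Big(E_{G_0}\Big(\frac{dG_2}{dG_0}\Big)^{2p-1}\Big)^{1/2}.
\]
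The last factor is $O(1)^p$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $\alpha\ge2$ and $p_0\ge4\alpha$. Suppose that $\|P-Q\|_{p,Q}\le a\sqrt p$ for $2\le p\le p_0$, and that $\alpha a\sqrt{p_0}\le1$. Then
\[
D_\alpha(P\|Q)\le\frac\alpha2\Big[\big(1+O(\alpha a\sqrt{p_0})\big)\|P-Q\|_{2,Q}^2+O\big(a^2e^{-p_0/2}\big)\Big].
\]
\end{lemma}

\begin{proof}
Let $\delta=dP/dQ-1$. Taylor's theorem gives $(1+\delta)^\alpha\le1+\alpha\delta+\frac{\alpha(\alpha-1)}2\delta^2(1+|\delta|)^\alpha$. Since $E_Q\delta=0$, we get
\[
D_\alpha(P\|Q)\le\frac\alpha2E_Q\big[\delta^2(1+|\delta|)^\alpha\big].
\]
Put $\theta=ea\sqrt{p_0}$. Where $|\delta|\le\theta$, we have $(1+|\delta|)^\alpha\le e^{\alpha\theta}=1+O(\alpha a\sqrt{p_0})$. By Markov's inequality, $Q(|\delta|>\theta)\le e^{-p_0}$. By H\"older's inequality, that event contributes at most
\[
\|\delta\|_8^2\,(1+\|\delta\|_{4\alpha})^\alpha\,e^{-p_0/2}\le8e\,a^2e^{-p_0/2}.\qedhere
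\]
\end{proof}

\subsection{Independent Summands}

\begin{lemma}\label{lem:indep}
Let $P$ and $Q$ be laws of $\sum_by_b+N_F$, where the $y_b$ are independent vectors in the unit ball, and $F$ and $\lambda$ are as in Lemma \ref{lem:fisher}. Suppose that only the law of one summand $y_\tau$ differs, and that it is $(1-q)\nu+q\delta_x$ under $P$ and $(1-q)\nu+q\delta_{x'}$ under $Q$. Let $V=\sum_b\Cov_Q(y_b)$, with $\tr V\le B$. Then
\begin{align}
\|P-Q\|_{2,Q}^2&\le\big(1+O(\lambda^{-1/2})\big)\,q^2\Delta^\top(V+F)^{-1}\Delta,\label{eq:two}\\
\|P-Q\|_{p,Q}&=O\big(q\|\Delta\|\sqrt{p/\lambda}\big)\qquad\text{for }2\le p\le c\lambda.\label{eq:p}
\end{align}
\end{lemma}

\begin{proof}
Let $U=\sum_{b\ne\tau}y_b$, $m=E_Qy_\tau$ and $Y_0=U+m+N_F$. Put $\psi(w)=E\phi(Y_0+w)$. Then
\[
E_P\phi-E_Q\phi=q\big(\psi(x-m)-\psi(x'-m)\big).
\]
Both arguments have norm at most $2$. We center the summands, absorb their means into $\phi$, and integrate Lemma \ref{lem:fisher} along the segment between the two arguments. This gives
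\[
|E_P\phi-E_Q\phi|\le\big(1+O(\lambda^{-1/2})\big)\,q\,\|\Delta\|_{(\Cov(U)+F)^{-1}}\big(E\phi(Y_0)^2\big)^{1/2}.
\]
By \eqref{eq:jensen}, $E\phi(Y_0)^2\le e^{2/\lambda}E_Q\phi^2$. Also $\Cov(U)+F\succeq V+F-I\succeq(1-1/\lambda)(V+F)$. Taking the supremum over $\phi$ with $E_Q\phi^2\le1$ proves \eqref{eq:two}.

For \eqref{eq:p}, write
\[
P-Q=qE\big[\cN(U+x,F)-\cN(U+x',F)\big],\qquad Q=E\,\cN(U+y_\tau,F),
\]
where $y_\tau$ has its law under $Q$. Then apply \eqref{eq:convex} and Lemma \ref{lem:gauss}.
\end{proof}

\subsection{Random Blocks}

Generate the minibatch as in step 1 of Definition \ref{def:topup}. Given the partition, its sum has independent summands, one for each block. Let $\bar x_b$ and $C_b$ be the mean and covariance of a uniform element of block $b$, and put $V=\sum_bC_b$. Then $\tr V\le B$ and
\begin{equation}\label{eq:anova}
\Sigma-V=\sum_b(\bar x_b-\bar x)(\bar x_b-\bar x)^\top\succeq0 .
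\end{equation}

\begin{lemma}\label{lem:blocks}
For $0<s\le1/q$, with probability at least $1-2ne^{-s}$ we have $\Sigma-V\preceq200\,qs\,(\Sigma+I)$.
\end{lemma}

\begin{proof}
We use Corollary 10.3 of \citet{mackey}. It concerns symmetric $m\times m$ matrices $(A_{il})_{i,l\le n}$ with $\sum_{i,l}A_{il}=0$, $\|A_{il}\|\le R$ and $\|\frac1n\sum_{i,l}A_{il}^2\|\le v$. For a uniform permutation $\pi$, it states that
\[
\Pr\Big(\lambda_{\max}\Big(\sum_iA_{i\pi(i)}\Big)\ge t\Big)\le m\exp\Big(-\frac{t^2}{12v+4\sqrt2Rt}\Big).
\]
Let $z_i=(\Sigma+I)^{-1/2}(x_i-\bar x)$. These vectors sum to zero and span a space of dimension at most $n$. They satisfy $\|z_i\|\le2$, $q\sum_iz_iz_i^\top\preceq I$ and $\sum_i\|z_i\|^2\le n$.

Let $b(l)$ be the block that contains position $l$, and put $X_{il}=q\,z_ie_{b(l)}^\top$. Then $\|X_{il}\|\le2q$, and both $\frac1n\sum X_{il}X_{il}^\top$ and $\frac1n\sum X_{il}^\top X_{il}$ are at most $qI$. We apply the inequality to
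\[
A_{il}=\begin{pmatrix}0&X_{il}\\X_{il}^\top&0\end{pmatrix},
\]
with $m\le2n$, $R=2q$, $v=q$ and $t^2=200qs\le200$. The denominator in the exponent is at most $172q$. So $X=\sum_iX_{i\pi(i)}$ satisfies $\|X\|^2\le200qs$ with the stated probability. By \eqref{eq:anova}, $XX^\top=(\Sigma+I)^{-1/2}(\Sigma-V)(\Sigma+I)^{-1/2}$.
\end{proof}

\subsection{Completing the Proof}

Write $P=P_D$, $Q=P_{D'}$ and $\Gamma=\Sigma(D')+\sigma^2I$. Let $V'$ be the matrix $V$ for $D'$. Given the partition, Lemma \ref{lem:indep} applies with $F=\sigma^2I$ and $\lambda=\sigma^2$. By \eqref{eq:convex}, the bound \eqref{eq:p} also holds without the conditioning, and
\[
\|P-Q\|_{2,Q}^2\le(1+O(1/\sigma))\,q^2\,E\big[\Delta^\top(V'+\sigma^2I)^{-1}\Delta\big].
\]
By Lemma \ref{lem:blocks} with $s=4\log n$, we have $V'+\sigma^2I\succeq(1-800q\log n)\Gamma$ except with probability $2n^{-3}$. In all cases $(V'+\sigma^2I)^{-1}\preceq\sigma^{-2}I\preceq n\Gamma^{-1}$, because $\Sigma(D')\preceq BI$. Thus
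\[
\|P-Q\|_{2,Q}^2\le\big(1+O(\sigma^{-1}+q\log n)\big)\kappa .
\]
Now apply Lemma \ref{lem:taylor} with $p_0=c\sigma^2$ and $a=O(q\|\Delta\|/\sigma)$. Here $\alpha a\sqrt{p_0}=O(\alpha q)$. The last term of that lemma is $O(n\kappa e^{-c\sigma^2/2})$, which is $O(q\kappa)$ for large $K$. This proves the upper bound.

For Poisson subsampling, the summands $y_i=J_ix_i$ with $J_i\sim\mathrm{Bernoulli}(q)$ are already independent, and $V'=(1-q)\Sigma_{\rm P}(D')$. The same argument applies, without Lemma \ref{lem:blocks}.

For the lower bound we use the Chapman--Robbins inequality, which is Cauchy--Schwarz in $L^2(Q)$:
\begin{equation}\label{eq:cr}
(E_P\phi-E_Q\phi)^2\le\big(e^{D_2(P\|Q)}-1\big)\Var_Q\phi\qquad\text{for }\phi\in L^2(Q).
\end{equation}
Take $\phi(y)=\ip{\Gamma^{-1}\Delta}y$. For either sampler, the means of $Y$ differ by $q\Delta$ and $\Cov_Q(Y)\preceq\Gamma$. Hence $e^{D_2(P\|Q)}-1\ge\kappa$. \qed

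\section{Proof of Theorem \ref{thm:onestep}: RDP Bound with Top-up Noise}\label{app:topup}

We need two more facts. The pilot is accurate with high probability, and the noise covariance always depends weakly on any one record.

\begin{lemma}\label{lem:pilot}
Let $\eta_1=\sqrt{r\lambda}/\sigma\le1$. Given the partition, with probability at least $1-2ne^{-\lambda/6}$,
\begin{equation}\label{eq:pilot}
-\eta_1(V+\sigma^2I)\preceq\hS-V\preceq\eta_1(V+\sigma^2I).
\end{equation}
On this event, $V+f(\hS)\succeq\frac{1-\eta_1}{1+\eta_1}\,\sigma^2I$.
\end{lemma}

\begin{proof}
Given the partition, the $u_j$ are independent, $\|u_j\|^2\le2r$ and $E\hS=V$. Put $W=(V+\sigma^2I)^{-1/2}$ and $X_j=W(u_ju_j^\top-Eu_ju_j^\top)W$. These matrices are independent and centered, and they act on the span of the $x_i$, which has dimension at most $n$. With $R=2r/\sigma^2$, they satisfy $\|X_j\|\le R$ and $\sum_jEX_j^2\preceq RI$. The matrix Bernstein inequality \citep[Theorem 1.4]{tropp}, applied to $\pm X_j$, gives
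\[
\Pr\Big(\Big\|\sum_jX_j\Big\|\ge\eta_1\Big)\le2n\exp\Big(-\frac{\eta_1^2/2}{R+R\eta_1/3}\Big)\le2ne^{-\lambda/6}.
\]
For the last claim, \eqref{eq:f} gives $\hS+f(\hS)\succeq\sigma^2I$. Together with \eqref{eq:pilot}, this yields
\[
(1+\eta_1)\big(V+f(\hS)\big)\succeq\hS-\eta_1\sigma^2I+f(\hS)\succeq(1-\eta_1)\sigma^2I.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lip}
For positive semidefinite $A,A'$, we have $\varrho(f(A),f(A'))\le\|A-A'\|_{\rm HS}/(2\sigma\sqrt\lambda)$.
\end{lemma}

\begin{proof}
The function $f_0=f-\lambda$ satisfies $f_0(s)-\lambda\sigma^2/f_0(s)=\sigma^2-s$. By the AM--GM inequality and $f_0\le f$,
\[
|s-s'|=|f(s)-f(s')|\Big(1+\frac{\lambda\sigma^2}{f_0(s)f_0(s')}\Big)\ge2\sigma\sqrt\lambda\;\frac{|f(s)-f(s')|}{\sqrt{f(s)f(s')}}.
\]
Let $v$ and $v'$ be unit eigenvectors of $A$ and $A'$, with eigenvalues $s$ and $s'$. Then $v^\top(A-A')v'=(s-s')\ip v{v'}$, while
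\[
v^\top f(A)^{-1/2}\big(f(A)-f(A')\big)f(A')^{-1/2}v'=\frac{f(s)-f(s')}{\sqrt{f(s)f(s')}}\,\ip v{v'}.
\]
Square these expressions and sum over the two eigenbases.
\end{proof}

We now prove the theorem. Fix the partition. By \eqref{eq:convex}, norm bounds that hold for every partition also hold after averaging over it.

Let $\omega$ be the list of indices chosen for the pilot. Its law does not depend on the data. Let $F_\omega$ and $F'_\omega$ be the resulting noise covariances under $D$ and $D'$. Given $\omega$, let $P_\omega$ and $Q_\omega$ be the output laws under $D$ and $D'$. Let $R_\omega$ be the hybrid law that uses the minibatch sum from $D$ and the noise covariance $F'_\omega$. With $P=EP_\omega$ and $Q=EQ_\omega$, we have
\[
P-Q=\mu_1+\mu_2,\qquad\mu_1=E(R_\omega-Q_\omega),\qquad\mu_2=E(P_\omega-R_\omega).
\]

\noindent\textbf{Leakage through the minibatch.} Lemma \ref{lem:indep} applies to each pair $(R_\omega,Q_\omega)$, with $F=F'_\omega\succeq\lambda I$. On the event of Lemma \ref{lem:pilot} for $D'$, we have $(V'+F'_\omega)^{-1}\preceq(1+O(\eta))\sigma^{-2}I$. Off this event the same matrix is at most $I$. By \eqref{eq:cond}, the event fails with probability at most $\sigma^{-2}\lambda^{-1/2}$. So \eqref{eq:convex} gives, for $2\le p\le c\lambda$,
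\begin{equation}\label{eq:mu1}
\|\mu_1\|_{2,Q}\le\big(1+O(\eta+\lambda^{-1/2})\big)\frac{q\|\Delta\|}\sigma,\qquad\|\mu_1\|_{p,Q}=O\big(q\sqrt{p/\lambda}\big).
\end{equation}

\noindent\textbf{Leakage through the pilot.} Let $j$ be the group that contains the block of the differing record. Let $\mathcal E$ be the event that the pilot pair of group $j$ includes this record. Then $\Pr(\mathcal E)\le2q/r_j$, and $P_\omega=R_\omega$ off $\mathcal E$.

Draw $\omega$ conditionally on $\mathcal E$. Obtain $\omega'$ from it by redrawing the choices of group $j$ without conditioning. The groups are independent, so $\omega'$ has the unconditional law of the pilot. Let $U$ and $U'$ be the minibatch sums under $D$ and $D'$ for a common index set $S$. Then
\[
\mu_2=\Pr(\mathcal E)\,E\big[\cN(U,F_\omega)-\cN(U,F'_\omega)\big],\qquad Q=E\,\cN(U',F'_{\omega'}).
\]
Here $\|U-U'\|\le2$. Each of the three covariances has the form $f(A+uu^\top)$, with the same $A$ and with $\|u\|^2\le2r_j$. By Lemma \ref{lem:lip} and \eqref{eq:cond}, their pairwise $\varrho$-distances are at most $2r_j/(\sigma\sqrt\lambda)\le1/\lambda$. The two Gaussians in $\mu_2$ have the same mean. Lemma \ref{lem:gauss} and \eqref{eq:convex} therefore give, for $2\le p\le c\lambda$,
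\begin{equation}\label{eq:mu2}
\|\mu_2\|_{p,Q}\le\frac{2q}{r_j}\cdot O\Big(\frac{p\,r_j}{\sigma\sqrt\lambda}\Big)=O\Big(\frac{qp}{\sigma\sqrt\lambda}\Big).
\end{equation}

\noindent\textbf{Combining the two terms.} We add \eqref{eq:mu1} and \eqref{eq:mu2}, use $\sqrt p\le\sigma$, and average over the partition. This gives
\[
\|P_D-P_{D'}\|_{2,P_{D'}}\le\frac q\sigma\Big(\|\Delta\|+O\big(\eta+\lambda^{-1/2}\big)\Big),\qquad
\|P_D-P_{D'}\|_{p,P_{D'}}=O\big(q\sqrt{p/\lambda}\big).
\]
Apply Lemma \ref{lem:taylor} with $p_0=c\lambda$ and $a=O(q/\sqrt\lambda)$. Then $\alpha a\sqrt{p_0}=O(\alpha q)=O(\eta)$. By \eqref{eq:cond}, $a^2e^{-p_0/2}=O(q^2\sigma^{-2}\lambda^{-1})$. The theorem follows. \qed

\section{Proof of Theorem \ref{thm:var}: Variance of the Top-up Estimator}\label{app:var}

The noise is centered given all the sampled indices. Hence $E[Y]=B\bar x$ and
\[
\Cov(Y)=\tfrac{n-B}{n-1}\Sigma+Ef(\hS)\preceq\Sigma+Ef(\hS).
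\]
Put $\eta'=200\eta$, which is at most $1/4$ by \eqref{eq:cond}. Combine Lemma \ref{lem:blocks} for $s=\lambda$ with Lemma \ref{lem:pilot} and $V\preceq\Sigma$. With probability at least $1-4ne^{-\lambda/6}$,
\begin{equation}\label{eq:good}
(1-\eta')(\Sigma+\sigma^2I)\preceq\hS+\sigma^2I\preceq(1+\eta')(\Sigma+\sigma^2I).
\end{equation}
If $\Sigma\succeq3\sigma^2I$, then \eqref{eq:good} gives $\hS\succeq2\sigma^2I$, and so $f(\hS)\preceq2\lambda I$ by \eqref{eq:f}. This proves the second claim.

For the first claim we compare $(\sigma^2I-\hS)_+$ with $(\sigma^2I-\Sigma)_+$. The two matrices need not commute, so we pass to a bounded transform. Let $H=2\sigma^2(\Sigma+\sigma^2I)^{-1}-I$, and define $\widehat H$ from $\hS$ in the same way. Both have norm at most $1$, and \eqref{eq:good} gives $\|\widehat H-H\|\le4\eta'$. Thus $\|\widehat H^2-H^2\|\le8\eta'$. The square root is operator monotone, so $\||\widehat H|-|H|\|\le\sqrt{8\eta'}$. Since $H_+=(H+|H|)/2$, we obtain $\|\widehat H_+-H_+\|=O(\sqrt\eta)$.

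A check on eigenvalues shows that
\[
(\sigma^2I-\Sigma)_+=2\sigma^2\big(I-(I+H_+)^{-1}\big),
\]
and the same identity holds for $\hS$ and $\widehat H$. For positive semidefinite $A,A'$, the resolvent identity gives $\|(I+A)^{-1}-(I+A')^{-1}\|\le\|A-A'\|$. Using \eqref{eq:f} and $\sqrt\lambda/\sigma\le\eta$, we conclude that on the event \eqref{eq:good},
\[
f(\hS)\preceq(\sigma^2I-\Sigma)_++O(\sqrt\eta)\,\sigma^2I .
\]
In all cases $f(\hS)\preceq3\sigma^2I$, and \eqref{eq:good} fails with probability at most $1/\sigma\le\eta$. Taking expectations proves the first claim. \qed

\section{Proof of Theorem \ref{thm:lower}: Variance Lower Bound}\label{app:lower}

\textbf{Part (a).} We may assume that the estimator reads exactly $M$ distinct positions, by ignoring any extra ones. The order is uniformly random, so each new position holds a uniform choice among the unread records, however that position was selected. The vectors read therefore form a uniform sample without replacement. The law of $Y$ given the multiset $\mathbf s$ of these vectors does not otherwise depend on the dataset. Define
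\[
\beta(\mathbf s)=E[Y\mid\mathbf s]-\frac BM\sum_{x\in\mathbf s}x .
\]
Unbiasedness gives $E\beta(\mathbf s)=0$ on every dataset.

We show that $\beta=0$ by induction on the number $j$ of nonzero elements of $\mathbf s$. Consider the dataset made of those $j$ elements and $n-j$ zeros. A sample from it equals $\mathbf s$ with positive probability, and otherwise it has fewer than $j$ nonzero elements. In the second case $\beta$ vanishes by the induction hypothesis. Hence $\beta(\mathbf s)=0$.

So the conditional mean of $Y$ is the rescaled sample sum. By the law of total variance,
\[
\Var\ip uY\ge\frac{B^2}{M^2}\cdot\frac{M(n-M)}{n-1}\cdot\frac{u^\top\Sigma u}B\ge\Big(\frac BM-q\Big)u^\top\Sigma u .
\]

\noindent\textbf{Parts (b) and (c).} We may assume that the variance is finite. Replace the null record in (b), or the vector $-u$ in (c), by $u$. By unbiasedness, this shifts the mean of $\ip uY$ by $m=q$ or $m=2q$, respectively. In both cases the order-$2$ divergence of the new output law from the old one is at most $m^2/\sigma^2$. By \eqref{eq:cr} and the inequality $t/(e^t-1)\ge1-t$,
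\[
\Var\ip uY\ge\frac{m^2}{e^{m^2/\sigma^2}-1}\ge\sigma^2-m^2 .
\]
This proves both parts. \qed

\end{document}
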